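# A sharp problem scale threshold for a rotationally invariant particle swarm started at rest in a box

Claude

*Autonomous unpublished manuscript*

**Abstract** The particle swarm optimizer LcRiPSO was designed to keep improving its initial solution when the dimension $d$ is large, and also when the swarm size $n$ is small. It is asked how small its perturbation coefficient $l$ must be for this to happen. The question is answered, as $d\to\infty$, for the shifted sphere function on a box. The swarm starts at rest from uniform points with a negligible first perturbation, its coefficients satisfy conditions met by the standard values, and points outside the box are not evaluated. Let $l\asymp d^{-\lambda}$ with $\lambda>1/2$, and let $n=d^{\nu+o(1)}$. It is proven that $\lambda=\max\{3/4,\,1-\nu/2\}$ is a sharp threshold. Above it, for $\nu>0$, the best value falls by a constant factor within three iterations, and its limit is found for every fixed iteration. Below it, the best value keeps a fraction $1-O(d^{-3/2})$ of its initial size for $\exp(c\log^2d)$ iterations. With the published formula for $l$, the transition occurs at $n=d^{17/21}$.

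**Keywords** Particle swarm optimizer · Problem scale · Swarm size · Box constraints · Phase transition

## 1 Introduction

We study particle swarm optimization (PSO) on the problem

$$\text{minimize } F(x)=|x-z|^2,\qquad x\in S=[-1,1]^d,$$

where $z\in S$ is arbitrary and may depend on $d$.

Bonyadi and Michalewicz (2014) used this function to test two issues of PSO. The *problem scale* issue is a failure to improve the initial solution when $d$ is large. The *swarm size* issue is poor performance with few particles. Their algorithm, LcRiPSO, perturbs each attractor by a Gaussian vector whose standard deviation is $l$ times the distance to that attractor. They argued that it removes both issues, and they fitted the formula

$$l=0.91\cdot0.51\;n^{-0.21}d^{-0.58}.\tag{1}$$

Two questions follow. How fast must $l$ decrease with $d$ for the problem scale issue to disappear? Can the two issues be removed together?

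The perturbation has relative length $l\sqrt d$, which suggests $l\approx d^{-1/2}$. We show that, for a swarm started at rest in a box, the critical size is much smaller:

$$l\approx \min\{\sqrt n,\ d^{1/4}\}\,/\,d .$$

On the two sides of this threshold, the time to the first substantial improvement is at most three iterations and more than any polynomial in $d$, respectively. Formula (1) is on the good side for $n=d$ and on the bad side for every fixed $n$.

Section 2 gives the algorithm, the assumptions and earlier work. Section 3 explains the threshold informally, Sect. 4 states the results, and Sect. 5 concludes. The proofs are in Appendices 1–3.

## 2 Background

### 2.1 Basics of LcRiPSO

Each particle has a position $x_t$ and a personal best $p_t$. The global best $g_t$ is the best of the personal bests. We call its owner the *leader* and the other particles *followers*. All particles move simultaneously by

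$$x_{t+1}=x_t+\omega(x_t-x_{t-1})+\alpha_t(p_t+h_t\xi_t-x_t)+\beta_t(g_t+h'_t\xi'_t-x_t).\tag{2}$$

The scalar *multipliers* $\alpha_t$ and $\beta_t$ are uniform on $[0,\varphi_1]$ and $[0,\varphi_2]$, and $\xi_t,\xi'_t$ are standard Gaussian vectors. All are independent across particles and iterations. The radius $h_t$ equals $l|x_t-p_t|$ if $x_t\ne p_t$, and $lh_{t-1}$ otherwise. The radius $h'_t$ is defined in the same way from $g_t$. These are Eqs. 16 and 17 of Bonyadi and Michalewicz (2014).

As in their Sect. 2.1, $p_{t+1}=x_{t+1}$ if $x_{t+1}\in S$ and $F(x_{t+1})\le F(p_t)$. Otherwise $p_{t+1}=p_t$. A particle outside $S$ keeps moving.

### 2.2 Assumptions

The following are assumed throughout.

**A1 (start at rest).** The initial points $y_1,\dots,y_n$ are independent and uniform in $S$, and particle $i$ has $x_{-1}=x_0=p_0=y_i$. The radii left undefined above ($h_0$ for all particles, and $h'_0$ for the leader) equal some $h_*\in(0,d^{-2}]$.

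**A2 (coefficients).** The constants satisfy $0<\omega<1$, $\varphi_1>0$, $\varphi_2\ge1$ and, with $\bar\varphi=(\varphi_1+\varphi_2)/2$,

$$\frac{\varphi_1^2+\varphi_2^2}{12}<\frac{1-\omega}{1+\omega}\,\bar\varphi\,(2+2\omega-\bar\varphi).\tag{3}$$

**A3 (scaling).** $l\asymp d^{-\lambda}$ with $\lambda>1/2$, and $2\le n=d^{\nu+o(1)}$ with $\nu\ge0$.

The original description of LcRiPSO leaves the start open, so A1 is our choice. Zero initial velocity is the choice recommended by Engelbrecht (2012). Inequality (3) is the usual second-order stability condition (Jiang et al. 2007; Poli 2009). For the LcRiPSO values $\omega=0.7298$ and $\varphi_1=\varphi_2=1.4962$, it reads $0.373<0.459$.

### 2.3 Earlier work

The closest result is that of Helwig and Wanka (2008). They proved that particles of standard PSO that have a better neighbor leave a high-dimensional box in the first iteration, even when started at rest. Their result does not say whether the particles return. Such roaming was studied experimentally by Engelbrecht (2012) and Oldewage et al. (2020).

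Wilke et al. (2007) showed that scalar multipliers make trajectories collapse to lines. Lehre and Witt (2013) showed that a lone particle can glide to a halt, and Lemma 5 adapts their observation. Recent analyses of long-time behavior and of continuous-time limits (Borghi et al. 2026; Bianchi et al. 2026) address other questions. We know of no earlier threshold for the return of a swarm to its box.

## 3 The problem scale issue in a box

This section is informal, and the proofs do not rely on it. Write $\sigma\approx l\sqrt d$ for the typical perturbation of one coordinate.

### 3.1 Averages of initial points

An average of $m$ initial points is within $\sigma$ of a wall in about $d\sigma^m$ coordinates. It survives the perturbation only if this number is bounded. A follower normally combines two points, its own and the leader's. This requires $\sigma\le d^{-1/2}$, that is, $l\le1/d$.

### 3.2 Changes of leader

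One multiplier scales both the attraction and its perturbation in all coordinates. A step of relative length $\delta$ therefore risks only $d\sigma^2\delta$ violations. Steps with $\delta\approx1/(d\sigma^2)$ are feasible, and some particle takes one if $n\gg d\sigma^2$.

Such a step gains about $\delta d$, while the initial values of $F$ differ by about $\sqrt d$. It changes the leader if $\sigma\ll d^{-1/4}$. Every change of leader adds a point to the averages that the followers can form. After two changes they can combine four points, and $d\sigma^4\ll1$ is the same condition again.

### 3.3 Cancellation of perturbations

Near $g_t$ the social perturbation is small, but the social attraction still acts. Rare multipliers can then cancel earlier perturbations, and a large swarm may contain particles that draw them. The lower bound must allow for this. We show that cancellation cannot reduce $\sigma$ below about $\sigma^2$. This leaves $d\sigma^4$ violations, so the exponent $1/4$ appears a third time.

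## 4 Main results

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Put

$$\lambda_c(\nu)=\max\{3/4,\ 1-\nu/2\}.$$

### 4.1 The threshold: general form

**Theorem 1** *Assume A1–A3, $\nu>0$ and $\lambda>\lambda_c(\nu)$. Let $t_*=1$ if $\lambda\ge1$, $t_*=2$ if $5/6\le\lambda<1$, and $t_*=3$ if $\lambda<5/6$. For every fixed $t$, in probability,*

$$\frac{F(g_t)-|z|^2}{d/3}\longrightarrow\begin{cases}1,&t<t_*,\\[2pt] 1/(t+1),&t\ge t_*.\end{cases}$$

Thus the *performance ratio* $F(g_t)/F(g_0)$ at $t=3$ is at most $13/16+o(1)$. For $z=0$ it tends to $1/(t+1)$ for every $t\ge t_*$.

**Theorem 2** *Assume A1–A3 and $\lambda<\lambda_c(\nu)$. There is $c_0>0$ such that, with $T=\lfloor\exp(c_0\log^2d)\rfloor$, w.h.p. the leader does not change up to iteration $T$ and*

$$F(g_T)/F(g_0)=1-O(d^{-3/2}).$$

*Moreover, w.h.p. no follower is in $S$ at any iteration between $\log d$ and $T$. If $\lambda<1-\nu/2$, the same is true between $1$ and $T$.*

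### 4.2 The threshold: specific model

Under (1) we have $\lambda=0.58+0.21\nu$. This exceeds $\lambda_c(\nu)$ exactly when $\nu>17/21$.

**Corollary** *Assume A1 and A2, let $l$ be given by (1), and let $2\le n\asymp d^\nu$. If $\nu>17/21$, the performance ratio after three iterations is w.h.p. at most $13/16+o(1)$. If $\nu<17/21$, and in particular if $n$ is fixed, it tends to one in probability for every polynomial budget.*

In this setting, therefore, the tuned algorithm does not remove the problem scale issue and the swarm size issue together.

### 4.3 Comparison with the published experiments

The results are asymptotic and do not contradict the experiments of Bonyadi and Michalewicz (2014). Their two-particle tests stop at $d=30$. In those tests, and for $n=d\le1000$, formula (1) gives $ld<2$. The obstruction of Sect. 3.1 requires $ld$ to be large.

## 5 Conclusion and future work

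For LcRiPSO started at rest on the sphere function in a box, the problem scale issue has a sharp threshold in $l$ and $n$. Additional particles permit a larger perturbation up to $n\approx\sqrt d$. Beyond that size, no polynomial increase changes the critical exponent.

The theorems do not cover the line $\lambda=\lambda_c(\nu)$, the range $\lambda\le1/2$, or the case $\nu=0$, $\lambda>1$. Nor do they cover nonzero initial velocities or other treatments of the boundary. We also do not know whether the frozen period of Theorem 2 ends after $\exp(O(\log^2d))$ iterations.

## Appendix 1

This appendix contains the tools used in both proofs. Put

$$a=\min\{\lambda,1\}-\tfrac12,\qquad \sigma=d^{-a},\qquad \delta_m=\frac1{d\sigma^{m+1}},\qquad \mu=|z|^2+\frac d3 .$$

Then $l\sqrt d=O(\sigma)$, and $l\sqrt d\asymp\sigma$ if $\lambda\le1$. The letters $c,C$ denote positive constants.

Fix a small $\eta>0$. We write $X\lesssim Y$ if $X\le d^{C\eta}Y$ for large $d$, with $C$ independent of $\eta$. We take $\eta$ small enough to preserve the finitely many strict inequalities between exponents that are used below.

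The Gaussian terms in (2) add up to $v_t\zeta_t$, where

$$v_t^2=\alpha_t^2h_t^2+\beta_t^2h_t'^2 .$$

Given the initial points and all multipliers, $v_t$ is determined by the past, and $\zeta_t$ is a standard Gaussian vector independent of the past. W.h.p. all Gaussian vectors drawn before time $\exp(\log^2d)$ have norm at most $2\sqrt d$. W.h.p. those drawn at bounded times also have all entries at most $\log d$ in absolute value. We work on these events.

Let $\kappa_t=\alpha_t+\beta_t$. Define $K(s,s)=0$, $K(s+1,s)=1$ and

$$K(t+1,s)=(1+\omega-\kappa_t)K(t,s)-\omega K(t-1,s).\tag{4}$$

Multiplying the transition matrices in the other order gives, for $s<t$,

$$K(t,s-1)=(1+\omega-\kappa_s)K(t,s)-\omega K(t,s+1).\tag{5}$$

Condition (3) implies $E\,K(t,s)^2\le C\vartheta^{t-s}$ for some $\vartheta<1$ (Jiang et al. 2007; Poli 2009). By linearity, a particle with initial point $y$ satisfies

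$$x_t-y=\sum_{s<t}K(t,s)\,[\alpha_s(p_s-y)+\beta_s(g_s-y)+v_s\zeta_s].\tag{6}$$

Let $\pi$ be the set of times at which its personal best is replaced. Given $\pi$, each $p_s$ is a specified earlier position, so the first term can be absorbed into the recursion:

$$x_t-y=\sum_{s<t}K_\pi(t,s)\,[\beta_s(g_s-y)+v_s\zeta_s].\tag{7}$$

For each fixed $\pi$, the kernel $K_\pi$ depends only on the multipliers.

Fix $B\ge\max\{3,1/\omega\}$ with two properties. First, $|K(t,s)|$ and $|K_\pi(t,s)|$ are at most $B^{t-s}$. Second, one step of (4) or (5) changes the larger of two consecutive absolute values by a factor between $1/B$ and $B$.

A *wall* is one of the $2d$ functions $\gamma(x)=1\pm x^j$.

**Lemma 1** *W.h.p. the initial points have the following properties.*

*(a) For all $i,i'$, both $\langle y_i,y_{i'}\rangle-\frac d3\mathbf 1_{i=i'}$ and $\langle y_i,z\rangle$ are at most $\sqrt d\log d$ in absolute value.*

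*(b) Take any $m\le3$ distinct points $y_{i_1},\dots,y_{i_m}$. If $u_1,\dots,u_m\le1$ are powers of two with $d\prod u_q\ge d^{3\eta/4}$, then at least $d^{\eta/2}$ coordinates $j$ satisfy $1-y_{i_q}^j\le u_q$ for all $q$. For $u\ge1/d$, at most $C(du^m+\log^2d)$ walls satisfy $\gamma(y_{i_q})\le u$ for all $q$.*

*(c) The two smallest values $F(y_i)$ differ by at least $c\sqrt d/\log^3d$.*

*(d) The best point is at distance at least $d^{-5/4}$ from the boundary.*

*Proof* Parts (a) and (b) follow from the Hoeffding and Chernoff bounds. In (b) it suffices to take $u$ a power of two, so there are only polynomially many cases.

For (c), let $G$ be the distribution function of $|y_i-z|$, and let $D_1<D_2$ be the two smallest distances. The ratio $G(D_1)/G(D_2)$ is uniform on $(0,1)$. Hence $\log G(D_2)-\log G(D_1)\ge1/\log d$ w.h.p.

Split the coordinates into $b$ nearly equal blocks. The terms $(y_i^j-z^j)^2$ lie in $[0,4]$ and have variance at least $4/45$. By the Berry–Esseen theorem, each block sum lies $c\sqrt{d/b}$ below its mean with probability at least $1/4$. Thus $P(F(y_i)\le\mu-c\sqrt{db})\ge4^{-b}$.

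By (a), $D_1\ge\sqrt\mu-C\log d$. Taking $b$ to be a large multiple of $\log^2d$ gives $G(D_1-1)\ge\exp(-C\log^2d)$. The function $\log G$ is concave by the Brunn–Minkowski inequality, so its slope beyond $D_1$ is at most $C\log^2d$. Therefore $D_2-D_1\ge c/\log^3d$, which gives (c).

For (d), suppose that $y_i$ is best by a margin greater than 4. Then it is best whatever the value of $y_i^j$. This last event is independent of $y_i^j$ and has probability at most $1/n$. Summing over $i$ and $j$ bounds the probability that (c) holds and (d) fails by $d^{-1/4}$. □

A *noise sum* is a vector $M=\sum_sb_s\zeta_s$, taken over the steps of one particle. Each scalar $b_s$ must be determined by the initial points, the multipliers and the past. Its *variance* is $\Theta=\sum_sb_s^2$.

We use fewer than $\exp(\log^2d)$ noise sums, namely those in (6), those in (7) for all patterns $\pi$ up to time $O(\eta\log d)$, and single terms. Positions grow at most geometrically, so all these sums have $\Theta\le\exp(\exp(\log^2d))$.

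**Lemma 2** *Attach to each noise sum a unit vector $e$ and polynomially many sets $J$ of at least $d^{\eta/2}$ coordinates, all determined by the initial points. W.h.p. every sum satisfies $\|M\|_\infty\le d^\eta\max\{\sqrt\Theta,d^{-5}\}$. W.h.p. every sum with $\Theta\ge d^{-10}$ also satisfies*

$$|\langle M,e\rangle|\le d^\eta\sqrt\Theta,\qquad |M|\ge\tfrac12\sqrt{d\Theta},\qquad \max_{j\in J}M^j>\sqrt\Theta .$$

*Proof* Realize the successive terms as increments of a standard Brownian motion $W$ in $\mathbb R^d$, so that $M=W(\Theta)$. The reflection principle handles $\Theta\le d^{-10}$. Cover the remaining range by $O(d\exp(\log^2d))$ intervals $[\theta,(1+1/d)\theta]$. For each interval, the following hold outside an event of probability $\exp(-cd^{\eta/2})$:

- Every coordinate of $W$, and $\langle W,e\rangle$, oscillates by at most $\sqrt\theta/10$.
- At time $\theta$ these quantities are at most $\frac12d^\eta\sqrt\theta$ in absolute value.
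- $|W(\theta)|\ge0.7\sqrt{d\theta}$.
- Each set $J$ contains a coordinate with $W^j(\theta)>2\sqrt\theta$.

A union bound completes the proof. □

**Lemma 3** *W.h.p. the following holds for all noise sums $M$. Suppose that $x=\sum_qw_qy_{i_q}+M+R$ lies in $S$, where at most three distinct initial points occur, $\sum w_q=1$, and $\|R\|_\infty\le\frac12\sqrt\Theta$.*

*(a) Then $d\prod_q\min\{1,\sqrt\Theta/|w_q|\}\le d^\eta$.*

*(b) Suppose that $m+1$ points occur, with $m\ge1$ and $(m+1)a<1$. Suppose also that all weights except that of one point $y$ satisfy $|w_q|\lesssim\min\{1,\sqrt\Theta/\sigma\}$. Then these weights are $\lesssim\delta_m$, and*

$$\|M\|_\infty\lesssim\sigma\delta_m,\qquad\|x-y\|_\infty\lesssim\delta_m .$$

*Proof* Suppose that (a) fails. Some weight is at least $1/3$, so $\sqrt\Theta\ge1/(3d)$. Let $u_q$ be the largest power of two not exceeding $\min\{1,\sqrt\Theta/(6|w_q|)\}$, and let $J$ be the corresponding set in Lemma 1(b). For $j\in J$ we have $x^j\ge1-\sqrt\Theta+M^j$. By Lemma 2 this exceeds 1 for some $j\in J$, a contradiction.

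In (b), the left side of (a) is $\gtrsim d\sigma^m\min\{1,\sqrt\Theta\}$. Hence $\sqrt\Theta\lesssim\sigma\delta_m$, and the claims follow from Lemma 2. □

## Appendix 2

This appendix proves Theorem 1. Its hypotheses say that $a>1/4$ and $\nu>1-2a\ge0$. The number $t_*$ is the least $t$ with $(t+1)a\ge1$. All times in this appendix are bounded, and $i_t$ denotes the leader at time $t$.

By induction, all positions have norm $O(\sqrt d)$ and all radii are $O(\sigma)$. A position at time $t$ is then an affine combination of its own initial point and $y_{i_0},\dots,y_{i_{t-1}}$, with bounded weights, plus a vector of norm $O(\sigma\sqrt d)$. Let $w_q$ be the weights of the distinct points. Lemma 1(a) gives

$$F(x)=|z|^2+\frac d3\sum_qw_q^2+o(d).\tag{8}$$

Since $\sum w_q^2\ge1/(t+1)$, this proves the lower bound for $t\ge t_*$.

Call $g_0,\dots,g_{m-1}$ *separated* if $i_0,\dots,i_{m-1}$ are distinct and every wall satisfies

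$$\Gamma:=\sum_{s<m}\gamma(g_s)\ \ge\ \frac14\sum_{s<m}\gamma(y_{i_s})-\sigma .\tag{9}$$

**Lemma 4** *Fix $t\ge1$ and let $m=\min\{t,t_*\}$. Put $\delta=\delta_t$ if $t<t_*$, and $\delta=1$ otherwise. W.h.p., if $g_0,\dots,g_{m-1}$ are separated, then some particle outside $\{i_0,\dots,i_{t-1}\}$ has $x_t\in S$ and*

$$\Big|x_t-y-\sum_{s<t}w_s(g_s-y)\Big|=O(\sigma\delta\sqrt d),$$

*where $y$ is its initial point. If $t<t_*$, all $w_s\asymp\delta$. If $t\ge t_*$, the $w_s$ can be required to lie within any fixed $\varepsilon$ of prescribed positive numbers with sum less than one.*

*Proof* Fix indices $j_0,\dots,j_{t-1}$, and consider the auxiliary run in which $g_s$ is the personal best of particle $j_s$. Condition on the initial points and random numbers of these particles. This fixes $g_0,\dots,g_{t-1}\in S$, and the other particles are independent. Assume that separation and Lemma 1(b) hold for the fixed particles. We show that each other particle succeeds with probability at least $c\delta^t$.

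*Multipliers.* By (7), $w_s=K_\pi(t,s)\beta_s$. If $t<t_*$, then $t\le2$, and we require $\alpha_s\le1/2$ and $\delta\le\beta_s\le2\delta$. This gives $w_s\asymp\delta$ for every $\pi$.

If $t\ge t_*$, first take all $\alpha_s=0$. Choose $\beta_s=w_s/K(t,s)$ for $s=t-1,\dots,0$, using the prescribed weights. By (5),

$$K(t,s)-\omega K(t,s+1)=1-\sum_{s'>s}w_{s'}>w_s .$$

Hence $0<\beta_s<1\le\varphi_2$. By continuity, a fixed neighborhood of these multipliers works for every $\pi$.

In both cases the requirement has probability at least $c\delta^t$. The weight left on $y$ is at least $c$, and both $\alpha_sh_s$ and $\beta_sh'_s$ are $O(\sigma\delta)$. For $t=2<t_*$, the last claim uses $|x_1-y|=O(\delta\sqrt d)$.

*Feasibility.* Let $Z_j=\sum_{s<t}(|\xi_s^j|+|\xi_s'^j|)$. The noise in coordinate $j$ is at most $C\sigma\delta Z_j$. All weights are positive and all $g_s$ lie in $S$. So $x_t\in S$ if, for a suitable $C'$ and both walls of every coordinate $j$,

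$$\gamma(y)+\delta\Gamma\ge C'\sigma\delta Z_j .$$

These conditions are independent for different $j$, and independent of the multipliers. Since $\gamma(y)$ is uniform on $[0,2]$, a wall fails with probability at most

$$E\,(C'\sigma\delta Z_j-\delta\Gamma)_+\le C\sigma\delta\,e^{-\Gamma/\sigma}.$$

By (9) and Lemma 1(b), the sum of $e^{-\Gamma/\sigma}$ over all walls is $O(d\sigma^m+\log^2d)$. The failure probabilities are therefore uniformly $o(1)$, and their sum is $O(d\sigma^{m+1}\delta+\sigma\log^2d)=O(1)$. All conditions hold together with probability at least $c$. The norm bounds on the particle's Gaussian vectors fail only with probability $e^{-cd}$.

*Union bound.* The quantity $n\delta^t$ is at least a positive power of $d$. Indeed, $\delta_1=d^{2a-1}$, and $\delta_2^2=d^{6a-2}\ge\delta_1$ because $a>1/4$. No particle succeeds with probability at most $\exp(-cn\delta^t)$, and we may sum this over the $n^t$ index sequences. The true run is the auxiliary run with $j_s=i_s$. □

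*Proof of Theorem 1* We first treat the iterations before $t_*$.

**Iteration 1, if $t_*>1$.** A follower has $x_1=y+\beta_0(g_0-y)+v_0\zeta_0$ with $v_0\ge c\sigma\beta_0$. By Lemma 3(b), if $x_1\in S$ then

$$\beta_0\lesssim\delta_1,\qquad\|v_0\zeta_0\|_\infty\lesssim\sigma\delta_1,\qquad\|x_1-y\|_\infty\lesssim\delta_1.\tag{10}$$

The leader moves by $O(d^{-2}\log d)$ in each coordinate.

The single point $g_0$ is separated. Lemmas 4 and 1(a) therefore give $F(g_1)\le\mu-c\delta_1d$. Here $\delta_1d=d^{2a}\gg\sqrt d\log d$, while all initial values are $\mu+O(\sqrt d\log d)$. Hence $i_1\ne i_0$, and $g_1$ is the new position of $i_1$. By (10), $g_0,g_1$ are separated.

**Iteration 2, if $t_*=3$.** Now $a<1/3$, so $\delta_1/\sigma$ is a negative power of $d$. For a particle other than $i_0$ and $i_1$, formula (7) reads

$$x_2=y+w_0(g_0-y)+w_1(g_1-y)+M,\qquad w_0=K_\pi(2,0)\beta_0,\quad w_1=\beta_1.\tag{11}$$

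Its position $x_1$ is within $O(\sigma\sqrt d)$ of the line through $y$ and $g_0$. So $|x_1-g_1|\ge c\sqrt d$ by Lemma 1(a), and $\sqrt\Theta\ge c\sigma(|w_0|+|w_1|)$. Replacing $g_1$ by $y_{i_1}$ causes an error $\lesssim\beta_1\delta_1$, which is $o(\sqrt\Theta)$. By Lemma 3(b), if $x_2\in S$ then

$$|w_0|+|w_1|\lesssim\delta_2,\qquad\|M\|_\infty\lesssim\sigma\delta_2.\tag{12}$$

The personal bests of $i_0$ and $i_1$ stay within $\lesssim\delta_1$ of their initial points in every coordinate.

- For $i_1$ we have $x_2-y=(1+\omega)(x_1-y)+v_1\zeta_1$, with $v_1=O(l\sigma)=O(\delta_1)$.
- For $i_0$ the claim is immediate if $\beta_1\le\delta_1$. Otherwise Lemma 3(b) applies to $y_{i_0}$ and $y_{i_1}$, with $M=v_1\zeta_1$ and an error $\lesssim\beta_1\delta_1+d^{-2}$.

On $S$ we have $|F(x)-F(x')|\le4d\|x-x'\|_\infty$. Lemma 4 gives $F(g_2)\le\mu-c\delta_2d$, and $\delta_2=d^a\delta_1$. Hence $i_2$ is a third particle, and $g_2$ is its position (11). By (12), every wall satisfies

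$$\gamma(g_2)\ge\tfrac12\gamma(y_{i_2})-o(1)\big(\gamma(g_0)+\gamma(g_1)\big)-o(\sigma).$$

Together with (10), this shows that $g_0,g_1,g_2$ are separated.

For all $t<t_*$ we have shown $\|g_t-y_{i_t}\|_\infty=o(1)$. So $F(g_t)=\mu+o(d)$, as claimed.

**Iterations $t\ge t_*$.** At $t=t_*$, apply Lemma 4 with all weights equal to $1/(t+1)$. The particle obtained is close to the average of $t+1$ distinct initial points, so the sum of squares in (8) is $1/(t+1)+O(\varepsilon)$.

For $t>t_*$, prescribe the weight $t/(t+1)$ for $g_{t-1}$ and $\varepsilon$ for each earlier $g_s$. By induction and (8), the squared weights of $g_{t-1}$ sum to $1/t+o(1)$. The new initial point does not occur in $g_{t-1}$. The new sum of squares is therefore

$$\frac{t^2}{(t+1)^2}\cdot\frac1t+\frac1{(t+1)^2}+O(\varepsilon)=\frac1{t+1}+O(\varepsilon).$$

Since $\varepsilon$ is arbitrary, this matches the lower bound. □

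## Appendix 3

This appendix proves Theorem 2. Here $0<a<1/2$ and $l\sqrt d\asymp\sigma$. Let $y_*$ be the best initial point.

**Lemma 5** *Let the initial leader run alone, with $g_t=p_t$. W.h.p. $\|p_t-y_*\|_\infty\le d^{-3/2}$ for all $t$.*

*Proof* Put $X_t=(x_t-y_*)/h_*$, $e=(z-y_*)/|z-y_*|$ and $\ell_t=\langle e,X_t\rangle$. We write $O_P$ and $o_P$ for bounds in probability.

At bounded times, $|X_t|=O_P(\sqrt d)$ and $\|X_t\|_\infty=O_P(\log d)$. The particle is then inside $S$ by Lemma 1(d), and

$$F(x_t)-F(y_*)=-2h_*|z-y_*|\,(\ell_t+o_P(1)).$$

After the first step, $v_t/h_*=O_P(\sigma)$. So $\ell_t=K(t,0)\ell_1+o_P(1)$ until the first improvement, and the law of the sequence $K(t,0)\ell_1$ does not depend on $d$.

Almost surely this sequence has no zero at $t\ge1$, and it becomes positive. To see the second claim, start from two nonpositive terms. A step with $\kappa>1$ makes the increment positive, and a second such step makes the term positive. Two such steps eventually occur in succession.

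Fix $\varepsilon>0$. There are thus constants such that, with probability at least $1-\varepsilon$, the first improvement occurs at a time $\tau\le C$ and $V=X_\tau-X_{\tau-1}$ satisfies

$$\langle e,V\rangle\ge c,\qquad|V|\le C\sqrt d,\qquad\|V\|_\infty\le C\log d.\tag{13}$$

While improvements continue, both attractions vanish and the radii shrink by the factor $l$ at each step. Hence $\omega^{-j}(X_{\tau+j}-X_{\tau+j-1})-V$ is a partial sum of a Gaussian series whose coefficients are $O_P((l/\omega)^i)$, $i\ge1$. W.h.p. the bounds (13), with other constants, therefore hold for all these rescaled steps.

By induction, step $j$ stays in $S$ and changes $F$ by at most $\omega^jh_*(-c\sqrt d+Ch_*d)<0$. So the improvements continue forever. The total displacement is $O(h_*\log d)$ in each coordinate. □

*Proof of Theorem 2* Let the initial leader run alone, and use its personal best as $g_t$ for all followers. This auxiliary run agrees with the true run until some follower reaches a value below $F(y_*)$. By Lemma 5 we may assume $\|g_t-y_*\|_\infty\le d^{-3/2}$.

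Put $k=\lfloor\eta\log d/\log B\rfloor$, so that $B^k\le d^\eta$. The hypothesis leaves two cases, in which we define $\rho$ as follows.

- Case (1): $\nu<1-2a$. Put $\rho=0$.
- Case (2): $a<1/4$, and case (1) does not hold. Put $\rho=d^{C_0\eta}\delta_1$, where $C_0$ is a constant fixed below, independent of $\eta$.

Consider a follower with initial point $y$, and put $\Delta=y_*-y$. Suppose that $\|p_s-y\|_\infty\le\rho$ for all $s<t$, where $1\le t\le T$. We prove the following claim.

*Claim.* Either $x_t\notin S$, or we are in case (2), $t\le k$ and $\|x_t-y\|_\infty\le\rho$.

The claim implies the theorem. By induction, followers improve their values by at most $4d\rho$. This is less than the gap in Lemma 1(c), because $d\delta_1=d^{2a}$ and $a<1/4$ in case (2). So the two runs agree, and $F(g_0)-F(g_T)\le4d^{-1/2}$.

By (6),

$$x_t=y+c_t\Delta+M_t+R_t,\qquad c_t=\sum_{s<t}K(t,s)\beta_s,\qquad\Theta_t=\sum_{s<t}K(t,s)^2v_s^2,\tag{14}$$

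where $\|R_t\|_\infty\le C(\rho+d^{-3/2})\sum_{s<t}|K(t,s)|$.

**Late iterations, $t>k$.** Call a step *good* if both multipliers are at least $d^{-\eta}$. Since $h_s+h'_s\ge l|p_s-g_s|\ge c\sigma$, a good step has $v_s\gtrsim\sigma$. We use two facts.

- A given window of $k$ steps contains two consecutive good steps, except with probability $(Cd^{-\eta})^{\lfloor k/2\rfloor}$.
- By stability and Markov's inequality, $\sum_{s<t-\log^2d}|K(t,s)|\le1$, except with probability $\exp(-c\log^2d)$.

Both exceptional probabilities are at most $\exp(-c\log^2d)$. For small $c_0$, both facts hold w.h.p. for all followers, windows and $t\le T$.

Let $K_*=\max_{s<t}|K(t,s)|\ge1$, and take a window in $[0,t-1]$ that contains a maximizer. By (5), one of its two consecutive good steps has $|K(t,s)|\ge B^{-k}K_*$. Hence

$$\sqrt{\Theta_t}\gtrsim\sigma K_*,\qquad|c_t|+|1-c_t|\lesssim K_*,\qquad\|R_t\|_\infty\lesssim(\rho+d^{-3/2})K_* .$$

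The error is $o(\sqrt{\Theta_t})$. The left side in Lemma 3(a) is $\gtrsim d\sigma^2=d^{1-2a}$, so $x_t\notin S$.

**Early iterations, $t\le k$.** Now $|c_t|\lesssim1$ and $\|R_t\|_\infty\lesssim\rho+d^{-3/2}$. Apply Lemma 2 to $M_s$ with $e=\Delta/|\Delta|$, and consider the components along $e$ and orthogonal to it. For $s<t$ this gives

$$h_s\ge c\sigma\big(|c_s|+\sqrt{\Theta_s}-r\big),\qquad h'_s\ge c\sigma\big(|1-c_s|+\sqrt{\Theta_s}-r\big),\tag{15}$$

with $r\lesssim\rho+d^{-3/2}$.

*Case (1).* W.h.p. every follower has $\beta_0\ge d^{-\nu-\eta}$. At $t=1$ we have $c_1=\beta_0$, $R_1=0$ and $\sqrt{\Theta_1}\ge c\sigma\beta_0$. The left side in Lemma 3(a) is then $\gtrsim d\sigma^2\beta_0\gtrsim d^{1-2a-\nu}$, so $x_1\notin S$.

For $t\ge2$, put $s=t-1$ and $Z=\alpha_s|c_s|+\beta_s|1-c_s|$. The numbers $c_s$ obey

$$c_s=(1+\omega)c_{s-1}-\omega c_{s-2}-\alpha_{s-1}c_{s-1}+\beta_{s-1}(1-c_{s-1}).$$

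One of $|c_{s-1}|$ and $|1-c_{s-1}|$ is at least $1/2$, so $c_s$ has a density bounded by $C$. It is also independent of $\alpha_s$ and $\beta_s$. Thus, for $\varepsilon\le1/2$,

$$P(Z\le\varepsilon)\le C\varepsilon\,E\min\Big\{1,\frac{\varepsilon}{\min\{|c_s|,|1-c_s|\}}\Big\}\le C\varepsilon^2\log(1/\varepsilon).$$

W.h.p., therefore, $Z\ge d^{-\nu/2-\eta}$ for all followers and all $t\le k$. By (15), $\sqrt{\Theta_t}\ge v_{t-1}\gtrsim\sigma d^{-\nu/2}$. This dominates the error, because $a+\nu/2<1/2$. The left side in Lemma 3(a) is again $\gtrsim d^{1-2a-\nu}$, so $x_t\notin S$.

*Case (2), when $v_s<\sigma d^{-3\eta}$ for all $s<t$.* We first show by induction that $|x_s-g_s|\ge c\sqrt d$ for $s<t$. As long as this holds, $v_s\ge c\sigma\beta_s$, and so $\beta_s\le Cd^{-3\eta}$. Formula (7) then puts the next position within $CkB^kd^{-3\eta}\sqrt d=o(\sqrt d)$ of $y$, which continues the induction.

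Let $A=\sum_{s<t}|K_\pi(t,s)|\beta_s$. By (7), $x_t=y+w\Delta+M+R$ with

$$|w|\le A\le1,\qquad\|R\|_\infty\le d^{-3/2}A,\qquad\sqrt\Theta\ge c\sigma A/\sqrt k .$$

The last bound is the Cauchy–Schwarz inequality. Lemma 3(b) shows that $x_t\in S$ implies $\|x_t-y\|_\infty\lesssim\delta_1$. This estimate does not involve $\rho$, and we choose $C_0$ so that it gives $\|x_t-y\|_\infty\le\rho$.

*Case (2), when $v_{s'}\ge\sigma d^{-3\eta}$ for some $s'<t$.* We show that

$$\sqrt{\Theta_t}\gtrsim\sigma^2.\tag{16}$$

Put $\psi_s=K(s,s')$. If $|\psi_t|\ge d^{-4\eta}$, then $\sqrt{\Theta_t}\ge|\psi_t|v_{s'}\gtrsim\sigma$, and (16) holds. So assume $|\psi_t|<d^{-4\eta}$.

Let $E_j=(1-\omega^j)/(1-\omega)$, which lies between $1$ and $1/(1-\omega)$ for $j\ge1$. Summing (4) gives

$$\psi_t=E_{t-s'}-\sum_{s'<s<t}E_{t-s}\,\kappa_s\psi_s .$$

Hence some $s$ with $s'<s<t$ has $\kappa_s|\psi_s|\ge c/k$. For this $s$, both $|\psi_s|\ge c/k$ and $\kappa_s\gtrsim1$.

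Next, solve (4) backwards from times $t$ and $t-1$. By (5), the solution with values $0$ at $t$ and $1$ at $t-1$ is $s\mapsto\omega^{-(t-1-s)}K(t,s)$. Therefore

$$c/k\le|\psi_s|\le B^k|\psi_t|+B^{2k}|K(t,s)|,$$

and so $|K(t,s)|\gtrsim1$.

The perturbation from step $s'$ is still present at time $s$, since $\sqrt{\Theta_s}\ge|\psi_s|v_{s'}\gtrsim\sigma$. By (15), both radii at time $s$ are $\gtrsim\sigma^2$. As $\kappa_s\gtrsim1$, it follows that $v_s\gtrsim\sigma^2$. Finally $\sqrt{\Theta_t}\ge|K(t,s)|v_s$, which proves (16).

Since $a<1/4$, the error $\|R_t\|_\infty\lesssim d^{2a-1}$ is $o(\sqrt{\Theta_t})$. The left side in Lemma 3(a) is $\gtrsim d\sigma^4=d^{1-4a}$, so $x_t\notin S$. This proves the claim and the theorem. □

## References

Bianchi, P., Dragomir, R.-A., & Yesbay, Y. (2026). A continuous-time limit for particle swarm optimization. arXiv:2610.07373.

Bonyadi, M. R., & Michalewicz, Z. (2014). A locally convergent rotationally invariant particle swarm optimization algorithm. *Swarm Intelligence*, *8*, 159–198.

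Borghi, G., Huang, H., & Kim, D. (2026). Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696.

Engelbrecht, A. (2012). Particle swarm optimization: Velocity initialization. In *Congress on evolutionary computation* (pp. 1–8). IEEE.

Helwig, S., & Wanka, R. (2008). Theoretical analysis of initial particle swarm behavior. In *Parallel problem solving from nature* (pp. 889–898). Springer.

Jiang, M., Luo, Y. P., & Yang, S. Y. (2007). Stochastic convergence analysis and parameter selection of the standard particle swarm optimization algorithm. *Information Processing Letters*, *102*, 8–16.

Lehre, P. K., & Witt, C. (2013). Finite first hitting time versus stochastic convergence in particle swarm optimisation. In *Advances in metaheuristics*. Springer. arXiv:1105.5540.

Oldewage, E. T., Engelbrecht, A. P., & Cleghorn, C. W. (2020). Movement patterns of a particle swarm in high dimensional spaces. *Information Sciences*, *512*, 1043–1062.

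Poli, R. (2009). Mean and variance of the sampling distribution of particle swarm optimizers during stagnation. *IEEE Transactions on Evolutionary Computation*, *13*, 712–721.

Wilke, D. N., Kok, S., & Groenwold, A. A. (2007). Comparison of linear and classical velocity update rules in particle swarm optimization: Notes on diversity. *International Journal for Numerical Methods in Engineering*, *70*, 962–984.
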